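# A Second-Moment Proof of the Finite Learning Theorem for Convex Sets of Probability

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that trials have finitely many outcomes, and that each trial follows some distribution in a fixed convex set. Cozman and Chrisman's learning theorem concerns finitely many selection rules, each extracting an infinite subsequence of the data. It states that the least relative frequency along these subsequences dominates the lower envelope of the set with asymptotic certainty. This paper gives a short, self-contained proof, in which both the distributions and the selections may depend on past outcomes. The proof expands one square and applies Markov's inequality. It uses no law of large numbers, exponential estimate, maximal inequality or martingale convergence theorem. The paper ends by comparing the argument with earlier ones.

## 1 Introduction

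This paper gives an elementary proof of the Finite Convex Learning Theorem of Cozman and Chrisman [3, Theorem 1]. The theorem belongs to the frequentist theory of sets of distributions begun by Walley and Fine [14]. It justifies estimating a lower probability by the smallest frequency seen along a finite family of subsequences.

The original proof rests on Walley and Fine's law of large numbers. Other routes go through exponential supermartingales [5, 12], martingale convergence [4] or maximal inequalities [2, 7]. Each must handle the same difficulty: the number of selected trials is random and depends on the outcomes being averaged.

We use the fact that this number never decreases and is always known one trial in advance. It can therefore stay in the denominator throughout Chebyshev's variance computation. The goals of the paper are:

1. To state the model and the guarantee precisely (Sections 2 and 3).
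2. To identify what the original argument relies on (Section 4).
3. To prove the theorem from first principles, with an explicit error bound (Section 5).
4. To compare this proof with earlier ones and credit the ideas it borrows (Section 6).

## 2 Convex sets of distributions

As in [3, 14], the set $\Omega$ of outcomes is finite. Let $K$ be a nonempty convex set of distributions on $\Omega$, called a *credal set*. Its lower and upper envelopes are

$$\underline p(A)=\inf_{p\in K}p(A),\qquad \overline p(A)=\sup_{p\in K}p(A),\qquad A\subseteq\Omega .$$

For a utility function $u:\Omega\to\mathbb R$, we write $\underline E[u]$ and $\overline E[u]$ for the infimum and supremum of $E_p[u]$ over $p\in K$.

## 3 Estimating a lower envelope

Two examples show where care is needed.

**Example 1** *Flip a fair coin three times. Select the first two flips, and select the third only if the first two differ. Given that exactly two flips were selected, they are certain to agree.*

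So we cannot condition on the length of a subsequence and then treat its members as an ordinary sample.

**Example 2** *Flip a fair coin repeatedly, and consider all rules that skip a fixed finite set of trials. Once a tail has appeared, one of these rules has selected exactly the tails so far. The least observed frequency of heads is then zero.*

So the theorem cannot hold as stated for all countable families of rules, even computable ones.

### 3.1 How the data are generated

Before trial $i$, "nature" chooses $\pi_i\in K$, possibly at random and possibly in view of the past. The outcome $x_i$ is then drawn from $\pi_i$. Averaging over nature's unobserved choices shows that the law $P$ of the outcomes satisfies

$$\underline p(A)\le P(x_i\in A\mid x_1,\dots,x_{i-1})\le\overline p(A) \tag{1}$$

for every $i$, every $A$ and every history of positive probability.

Call any law satisfying (1) *admissible*. This class contains every strategy of nature allowed in [3], and every product of distributions that dominate $\underline p$. Histories of probability zero are ignored below.

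### 3.2 Selection rules

A *selection rule* is a function $s$ from finite histories to $\{0,1\}$. It selects trial $i$ when $s_i=s(x_1,\dots,x_{i-1})$ equals 1. The rules in [3] are the computable ones, following Knuth [9], and we do not need computability. Put

$$N_n^s=\sum_{i=1}^n s_i,\qquad r_n^s(A)=\frac1{N_n^s}\sum_{i=1}^n s_i\,1_A(x_i),\qquad \underline r_n^S(A)=\min_{s\in S}r_n^s(A),$$

where $S$ is a finite nonempty set of rules. The frequencies are defined once the counts are positive. Then $\underline r_n^S$ is the lower envelope of the distributions $r_n^s$, $s\in S$.

### 3.3 Asymptotic certainty

Events $B_n$ are *asymptotically certain* (a.c.) if $\inf_P P(B_n)\to1$, where $P$ ranges over the admissible laws. An estimator $\underline r_n$ *dominates $\underline p$ a.c.* if, for each $\eta>0$, the events

$$\{\underline r_n(A)>\underline p(A)-\eta\ \text{ for all }A\subseteq\Omega\}$$

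are a.c. This is the meaning the phrase has in the proof in [3]. The convergence must be uniform over nature's strategies.

## 4 Cozman and Chrisman's argument

Cozman and Chrisman apply Walley and Fine's law of large numbers [14, Theorem 4.1(a)] to each selected subsequence. They combine the conclusions using the fact that finite intersections of a.c. events are a.c. [14, Lemma 3.2].

The probabilistic work thus lies in the cited law. For rules that look at past outcomes, two further steps are implicit. One must check that the selected trials again follow the model. One must also pass from a fixed number of selected trials to the random number $N_n^s$. The proof below works on the original sequence, so neither step arises.

## 5 The finite learning theorem

All the probabilistic work is in the following lemma, where every expectation is a finite sum.

**Lemma 1** *For any admissible law $P$, selection rule $s$, event $A$, integers $m,n\ge1$ and $\eta>0$,*

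$$P\Big(N_n^s\ge m\ \text{ and }\ r_n^s(A)\notin\big(\underline p(A)-\eta,\ \overline p(A)+\eta\big)\Big)\le\frac{2}{\eta^2m}.$$

**Proof.** Write $N_i=N_i^s$ and $q_i=P(x_i\in A\mid x_1,\dots,x_{i-1})$. With $N_0=D_0=0$, put

$$d_i=s_i\big(1_A(x_i)-q_i\big),\qquad D_i=d_1+\dots+d_i,\qquad w_i=\frac1{\max(m,N_i)^2}.$$

Since $w_i\le w_{i-1}$ and $d_i^2\le s_i$, expanding the square gives

$$w_iD_i^2\le w_{i-1}D_{i-1}^2+2w_iD_{i-1}d_i+w_is_i. \tag{2}$$

Given $x_1,\dots,x_{i-1}$, the numbers $s_i$, $w_i$ and $D_{i-1}$ are fixed and $d_i$ has mean zero. So the middle term has expectation zero. Take expectations and sum over $i\le n$. The $k$th selected trial has weight $1/\max(m,k)^2$, and hence

$$E\big[w_nD_n^2\big]\le E\Big[\sum_{i=1}^n w_is_i\Big]\le\frac m{m^2}+\sum_{k>m}\frac1{k(k-1)}=\frac2m. \tag{3}$$

On the event in the lemma, $w_nD_n^2=(D_n/N_n)^2\ge\eta^2$. Indeed, $D_n/N_n$ is $r_n^s(A)$ minus an average of the $q_i$, and that average lies in $[\underline p(A),\overline p(A)]$ by (1). Markov's inequality finishes the proof. $\square$

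**Theorem 1 (Finite Convex Learning Theorem [3])** *Let $\Omega$ be finite, and let $S$ be a finite nonempty set of rules, each selecting infinitely many trials from every infinite sequence. Then, for every $\eta>0$, the events*

$$B_n=\big\{\underline p(A)-\eta<r_n^s(A)<\overline p(A)+\eta\ \text{ for all }s\in S\text{ and }A\subseteq\Omega\big\}$$

*are a.c. In particular, $\underline r_n^S$ dominates $\underline p$ a.c.*

**Proof.** Fix $m\ge 1$. The sets $\{N_n^s\ge m\text{ for all }s\in S\}$ are open, increase with $n$, and cover the compact space $\Omega^{\mathbb N}$. So they equal the whole space for all large $n$. For these $n$, summing Lemma 1 over $s$ and $A$ gives

$$\inf_P P(B_n)\ge1-\frac{2\,|S|\,2^{|\Omega|}}{\eta^2m}.$$

As $m$ is arbitrary, the events $B_n$ are a.c. $\square$

This completes the proof of the main theorem. No rate of selection was assumed, so the subsequences may be arbitrarily sparse. The rest of this section records three by-products.

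First, it is enough that each rule select infinitely often *with probability one* under every admissible law. (Count $B_n$ as failing while a frequency is undefined.) The admissible laws form a compact set under convergence of the probabilities of finite histories, because (1) becomes a family of weak linear inequalities once denominators are cleared. For fixed $m$ and $\varepsilon>0$, the open sets $\{P:P(\min_sN_n^s<m)<\varepsilon\}$ increase with $n$ and cover this set. So for large $n$ the last display holds with a further loss of $\varepsilon$.

Second, the lemma yields the guarantee for the combination with Walley and Fine's estimator [3, Theorem 2]. Let $r_j(A)$ be the frequency of $A$ in the first $j$ trials.

**Theorem 2** *Take $\Omega$ and $S$ as in Theorem 1, and integers $1\le k(n)\le n$ with $k(n)\to\infty$. The estimator*

$$\min\Big\{\underline r_n^S(A),\ \min_{k(n)\le j\le n}r_j(A)\Big\}$$

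*dominates $\underline p$ a.c. Its limit inferior is at most every limit point of $r_n(A)$.*

**Proof.** Fix $n$, $A$ and $\eta$. Let the rule $t$ select trial $i$ unless $r_j(A)\le\underline p(A)-\eta$ for some $j$ with $k(n)\le j<i$. Suppose this inequality holds for some $j\in[k(n),n]$, and take the first such $j$. Then $N_n^t=j\ge k(n)$ and $r_n^t(A)=r_j(A)$. By Lemma 1, this has probability at most $2/(\eta^2k(n))$. Sum over $A$ and add the probability that $B_n$ fails. The last claim holds because the estimator never exceeds $r_n(A)$. $\square$

Third, utilities can replace events, as in [3, Theorem 3].

**Theorem 3** *Take $\Omega$ and $S$ as in Theorem 1, a utility $u$ and $\eta>0$. Let $E_n^s[u]$ be the average of $u$ over the trials selected by $s$ up to trial $n$. The probability that*

$$\underline E[u]-\eta<\min_{s\in S}E_n^s[u]<\overline E[u]+\eta$$

*tends to 1, uniformly over nature's strategies for choosing $\pi_i\in K$.*

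**Proof.** After a positive affine change of scale, $0\le u\le1$. Under each such strategy, $q_i=E[u(x_i)\mid x_1,\dots,x_{i-1}]$ lies in $[\underline E[u],\overline E[u]]$. The proofs of Lemma 1 and Theorem 1 now apply with $u$ in place of $1_A$, summing over $s$ only. $\square$

## 6 Comparison with other proofs

The compactness step and the union bound in Theorem 1 are the same whichever estimate precedes them. The comparison therefore concerns Lemma 1.

### 6.1 De Cooman and De Bock's supermartingales

Fierens, Rêgo and Fine [6] developed the estimation of sets of measures from rules that depend on the past. De Cooman and De Bock [5] bound the limiting frequencies along such rules by the betting method of Shafer and Vovk [12]. Persiau, De Bock and de Cooman [11, Theorem 10] treat general finite outcome spaces.

This method gives the shortest earlier route known to us. In our notation, one forms $\prod_i(1+\lambda d_i)$ and bounds it below using $\log(1+t)\ge t-t^2$ for $|t|\le1/2$. Alternatively, Hoeffding's lemma [8] shows that $\exp(\lambda D_n-\lambda^2N_n/8)$ is a supermartingale. Either version needs an analytic inequality with its own proof, a stake $\lambda$ tuned to $\eta$, and one auxiliary process for each tail.

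Lemma 1 needs none of these. It bounds the squared error itself, for both tails and all $\eta$ at once, using only the expansion of a square and telescoping sums. This is the sense in which it is simpler. The exponential method does give the better rate $2e^{-2\eta^2m}$, but the theorem asserts no rate.

### 6.2 Dawid's calibration theorem

Dawid's proof [4] is the closest in spirit. He divides each selected increment by the current count. The resulting martingale is bounded in $L^2$ because each term $1/k^2$ occurs at most once, an observation we borrow in (3).

Dawid then applies the martingale convergence theorem, and returns to frequencies through Kronecker's lemma. This gives almost sure convergence under each law, and uniformity over laws needs a further argument. Weighting the whole squared sum, as in (2), removes both theorems and gives uniformity directly.

### 6.3 Cozman's second-moment laws

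Cozman [2, Theorem 4] proves a weak law for sets of measures by centering at conditional means and applying Chebyshev's inequality. That result involves no selection. With selection, the unweighted estimate $E[D_n^2]\le n$ gives only $n/(\eta^2m^2)$, which is useless for sparse rules.

Cozman's strong law uses the Hájek–Rényi maximal inequality [7] and arrives at the same sum $2/m$. Lemma 1 could be obtained that way, by re-indexing the trials at the selection times and checking that a martingale results. Inequality (2) replaces both the re-indexing and the maximal inequality.

Summing squares against decreasing weights is itself the device of Hájek and Rényi [7] and Chow [1]. A similar recursion appears in Blackwell approachability (see [10]), and related risk bounds for adaptively sampled means appear in [13]. We therefore make no claim that Lemma 1 is a new inequality. The contribution is the direct proof of the learning theorem.

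## 7 Conclusion

For finitely many outcomes and finitely many rules that each select infinitely often, the learning theorem follows from one variance computation, compactness and a union bound. Outcome-dependent selection changes the classical computation in just one place: the denominator becomes $\max(m,N_i)$, which is known before trial $i$ and never decreases.

## References

[1] Y. S. Chow. A martingale inequality and the law of large numbers. *Proceedings of the American Mathematical Society*, 11:107–111, 1960.

[2] F. G. Cozman. Concentration inequalities and laws of large numbers under epistemic irrelevance. *Proc. ISIPTA*, 2009. Revised version, arXiv:0810.2821.

[3] F. Cozman and L. Chrisman. Learning convex sets of probability from data. Technical Report CMU-RI-TR-97-25, Carnegie Mellon University, 1997.

[4] A. P. Dawid. The well-calibrated Bayesian. *Journal of the American Statistical Association*, 77:605–610, 1982.

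[5] G. de Cooman and J. De Bock. Randomness is inherently imprecise. arXiv:2103.00071, 2021.

[6] P. I. Fierens, L. C. Rêgo, and T. L. Fine. A frequentist understanding of sets of measures. *Journal of Statistical Planning and Inference*, 139:1879–1892, 2009.

[7] J. Hájek and A. Rényi. Generalization of an inequality of Kolmogorov. *Acta Mathematica Academiae Scientiarum Hungaricae*, 6:281–283, 1955.

[8] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

[9] D. E. Knuth. *The Art of Computer Programming*, volume 2, Section 3.5. Addison-Wesley, 1969.

[10] V. Perchet. Approachability, regret and calibration; implications and equivalences. arXiv:1301.2663, 2013.

[11] F. Persiau, J. De Bock, and G. de Cooman. Computable randomness is about more than probabilities. arXiv:2005.00471, 2020.

[12] G. Shafer and V. Vovk. *Probability and Finance: It's Only a Game!* Wiley, 2001.

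[13] J. Shin, A. Ramdas, and A. Rinaldo. On the bias, risk and consistency of sample means in multi-armed bandits. arXiv:1902.00746, 2019.

[14] P. Walley and T. L. Fine. Towards a frequentist theory of upper and lower probability. *The Annals of Statistics*, 10(3):741–761, 1982.
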